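# Maximum Bipartite Flow with Adaptive Channel Width in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base-station with adaptive channel width trades the capacity of its links against their range. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan showed that the resulting maximum bipartite flow problem is APX-hard and has an $\frac{e}{e-1}$-approximation. Their model allows arbitrary critical capacities. We ask what happens when, as in the motivating application, the critical capacity of a link is determined by its length. We assume that all links follow a common law that decays at most polynomially, with a fixed exponent. The answer depends on the budgets of the base-stations. With budgets, the problem remains APX-hard in general metrics, but has a randomized quasi-polynomial time approximation scheme in bounded doubling dimension. Our main result is that without budgets it has a randomized polynomial-time approximation scheme in *every* metric space, with no assumption on the dimension. The metric is responsible for this, since the budget-free problem with arbitrary critical capacities is APX-hard.

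## 1 Introduction

A wireless transmitter that widens its channel can send data faster, but over a shorter distance [7]. Azar et al. [2] turned this trade-off into a flow problem. Every link between a base-station and a client has a critical capacity, and each base-station picks one width. Its links whose critical capacity is below that width disappear, and the others can each carry that width.

The reason for the trade-off is distance, yet distance does not appear in the model. An instance may have excellent links from $B$ to $C'$, from $B'$ to $C'$ and from $B'$ to $C$, but no usable link from $B$ to $C$. Under a power law of path loss, the triangle inequality forbids this. It is therefore natural to ask how much of the difficulty of the problem survives when the critical capacities come from distances.

**Problem Definition.** There are $n$ base-stations (*stations* for short) and $m$ clients, and $N=n+m$. Station $B$ has a budget $\beta(B)$, client $C$ has a demand $\alpha(C)$, and the link between them has a critical capacity $\eta(B,C)$. A solution gives each station a *width* $\tau(B)\ge 0$, called the assigned capacity in [2]. The link $(B,C)$ then has capacity $\tau(B)$ if $\tau(B)\le\eta(B,C)$, and capacity 0 otherwise. We maximize the total flow subject to these capacities, the budgets and the demands, and write OPT for the optimum. An instance is *budget-free* if all budgets are infinite.

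An instance has *path loss exponent* $\gamma\ge1$ if
$$\eta(B,C)=g(d(B,C)),$$
where $d$ is a metric on the stations and clients, $g$ is positive and non-increasing, and $r^\gamma g(r)$ is non-decreasing. Examples of such laws are $r^{-\gamma}$, $(1+r)^{-\gamma}$ and $\log(1+r^{-\gamma})$. The metric has *doubling dimension* at most $D$ if each ball is covered by $2^D$ balls of half its radius. Euclidean spaces of fixed dimension have bounded doubling dimension.

**Related Work.** The closest work is [2], which proves APX-hardness and gives a randomized $\frac{e}{e-1}$-approximation. We know of no better published ratio under a path loss law, even in the plane and without budgets. Interference problems have been studied in general metrics [9]. Bodlaender and Halldórsson [5] measure a gain matrix by the exponent needed to make it metric, which is essentially our parameter $\gamma$.

Approximation schemes are known for related geometric problems in fixed dimension, such as capacitated covering with slightly expanded balls [3] and maximum-volume selection of fat objects [4]. Our low-dimensional scheme follows the usual pattern of random partitioning and dynamic programming [10, 12]. In general metrics, low-diameter decompositions were recently used in an approximation scheme for the minimum sum of radii problem [13]. That problem has no counterpart of a demand that is met jointly by many stations at different scales.

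We borrow the random partition of Călinescu, Karloff and Rabani [6] and its growth-sensitive analysis by Fakcharoenphol, Rao and Talwar [8]. We also use the sample-and-round method of Arora, Karger and Karpinski for dense instances [1].

**Our Results.** We begin with the limits on what can be expected.

**Theorem 1.** *Fix $\gamma\ge1$.*

*(a) The budget-free problem with arbitrary critical capacities is APX-hard.*

*(b) With budgets, the problem is APX-hard when $\eta=d^{-\gamma}$ for a general metric $d$, even if all budgets are equal.*

*(c) The budget-free problem with $\eta=d^{-\gamma}$ for a general metric $d$ is NP-hard, and has no fully polynomial approximation scheme unless P = NP.*

Next, we show that budgets can be handled in low dimension.

**Theorem 2.** *Fix $\gamma$, $D$ and $\varepsilon>0$. On instances with arbitrary budgets and path loss exponent $\gamma$ in a given metric of doubling dimension at most $D$, a randomized algorithm finds a flow of expected value at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $\exp((\log N)^{O(D+1)})$ times a polynomial in the input length.*

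Our main result needs no bound on the dimension.

**Theorem 3.** *On budget-free instances with path loss exponent $\gamma$ in an arbitrary metric, a randomized algorithm finds a flow of expected value at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $F(\varepsilon,\gamma)$ times a fixed polynomial in the input length, for some function $F$.*

The dimension drops out for the following reason. Suppose that the number of stations within distance $r$ of a client grows much faster than $r^\gamma$. Then a small random fraction of the distant stations can replace all the nearby ones. So only the scales with slow growth matter, and a random partition rarely cuts links at those scales.

This yields a tree of clusters, but two difficulties remain. A cluster may have polynomially many children, which interact in an arbitrary pattern. Also, the depth is unbounded, so we cannot afford to lose a factor $1-\varepsilon$ per level. We combine the children by a linear program whose rounding loses a factor $1-O(\varepsilon)$ only on the supply created at the current level. Its other losses are an $o(1/\log N)$ fraction of the optimum per level.

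## 2 Algorithms for Maximum Bipartite Flow in Metric Spaces

We may assume that $\gamma$ and $1/\varepsilon\ge16$ are integers. It suffices to obtain $(1-O(\varepsilon))\mathrm{OPT}$, with a constant depending only on $\gamma$. All other asymptotic notation refers to $N\to\infty$ with the parameters fixed. Instances with $N$ below a threshold depending on these parameters are solved by trying all choices of widths among the critical capacities.

Scale the instance so that $\max_{B,C}\min\{\beta(B),\eta(B,C),\alpha(C)\}=1$. Then $\mathrm{OPT}\ge1$ and no link carries more than 1, so widths above 1 are unnecessary. Put $\omega=\varepsilon/N^2$.

Both algorithms use the following *$\Delta$-partition* with a given set of centers [6, 8]. Order the centers at random and draw $\rho$ uniformly from $[\Delta/4,\Delta/2]$. Each point joins the first center within distance $\rho$, or forms a singleton if there is none. The resulting sets have diameter at most $\Delta$.

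**Lemma 1.** *Let $d(u,v)\le r\le\Delta/8$, and let $\nu(x)$ count the centers within distance $x$ of $u$. If $\nu(\Delta/8)\ge1$, then $u$ and $v$ are separated with probability at most $\frac{4r}{\Delta}\ln\frac{\nu(\Delta)}{\nu(\Delta/8)}$.*

*Proof.* Rank the centers by distance to $\{u,v\}$. If the points are separated, the first center within $\rho$ of either one is within $\rho$ of exactly one. For the center of rank $k$, this requires that $\rho$ lie in an interval of length at most $r$ and that the center precede all those of lower rank. The probability of this is at most $4r/(k\Delta)$. The distance from such a center to $\{u,v\}$ lies in $(\Delta/8,\Delta/2]$, so $\nu(\Delta/8)<k\le\nu(\Delta)$. Summing over $k$ proves the lemma. ∎

### 2.1 A Decomposition in Low Dimension

We first prove Theorem 2. Let $\mathcal W$ consist of 0 and the $O(\log N)$ numbers $\omega\lceil(1+\varepsilon)^i\rceil\le N$, $i\ge0$. Cap the budgets at $m$. Round budgets and widths down into $\mathcal W$, and round demands down to multiples of $\omega$. An optimal flow becomes feasible again if we round it down to multiples of $\omega$ and then divide it by $1+\varepsilon$. The loss is $O(\varepsilon)\mathrm{OPT}$.

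For each $\tau\in\mathcal W\cap(0,1]$, let $r_\tau$ be the length of the longest link with $\eta\ge\tau$. Draw a $\Delta$-partition with $\Delta=r_\tau\ln^2N$, using a $\Delta/8$-net as centers. Starting from the whole space, refine by these partitions in order of increasing width, and finally into singletons.

A link used at width $\tau$ has length at most $r_{\tau'}$ for every $\tau'\le\tau$. Since $\nu(\Delta)\le 2^{O(D)}$, Lemma 1 shows that its ends lie in different clusters of level $\tau$ with probability $O(1/\log N)$. We discard the flow on such links.

In each cluster $X$ of level $\tau$, choose an $\varepsilon r_\tau$-net. It has $(\log N)^{O(D)}$ points. A *group* is a triple $(X,p,b)$, where $p$ is a net point and $b\in\mathcal W$. A station of $X$ is eligible for this group if its budget is $b$ and its nearest net point is $p$. The group *reaches* the clients of $X$ within $(1+\varepsilon)r_\tau$ of $p$.

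In the grouped problem, each station joins at most one group for which it is eligible. A group with $k$ members sends at most $k\tau$ to each client it reaches, and at most $kb$ in total. The surviving flow is feasible for this problem.

Conversely, split the flow of each group equally among its members. The links used have length at most $(1+2\varepsilon)r_\tau$, and hence critical capacity at least $(1+2\varepsilon)^{-\gamma}\tau$. Multiplying widths and flows by $(1+2\varepsilon)^{-\gamma}$ gives a solution of the original instance.

We solve the grouped problem exactly. By flow integrality, all flows may be taken to be multiples of $\omega$. For a cluster $Z$, the clusters from the root down to $Z$ have $(\log N)^{O(D+1)}$ groups. A state at $Z$ records three numbers for each of these groups: its total size, its number of members in $Z$, and the flow it delivers inside $Z$. Each number has $N^{O(1)}$ possible values. For each state we store the largest total flow to the clients of $Z$.

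At a singleton we check eligibility, or the reach, capacity and demand constraints, directly. We merge children one at a time, requiring the total sizes to agree and adding the other entries. Once the children of $X$ are merged, we check that each group of $X$ has its declared size and respects its budget, and then remove it from the state. The running time is polynomial in the number of states, which proves Theorem 2. ∎

### 2.2 An Alternative Decomposition

For the rest of Section 2, the instance is budget-free and the metric is arbitrary. The *supply* of a client is the total capacity of its links, and a client with supply $x$ contributes $\min\{\alpha(C),x\}$. We will repeatedly use
$$\min\{\alpha,x\}\ge\frac{x}{x_0}\min\{\alpha,x_0\}\qquad(0\le x\le x_0).\tag{1}$$
In particular, if every link of a solution survives with probability at least $1-\delta$, with any correlations, then a $1-\delta$ fraction of the value survives in expectation.

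The function $g(r)^{-1/\gamma}$ is non-decreasing, and its ratio to $r$ is non-increasing. It is therefore subadditive and maps metrics to metrics. So we may assume $\eta=d^{-\gamma}$. To compute a suitable metric, round the numbers $\eta^{-1/\gamma}$ up to rationals within a factor $1+\varepsilon$ and take shortest paths. This costs a factor of at most $(1+\varepsilon)^\gamma$.

Let $r_i=(1+\varepsilon)^i$ for $0\le i<H$, where $R=r_{H-1}$ is the first of these numbers with $R^{-\gamma}\le\omega$. Thus $H=O(\log N)$. Clip all distances between distinct points to $[1,R]$. The result is a metric, and the optimum does not decrease. Links created by the clipping carry at most $nm\omega\le\varepsilon$ in total.

Losing another factor $(1+\varepsilon)^\gamma$, we may now assume that each station chooses a *radius* $r_i$ and supplies $r_i^{-\gamma}$ to every client within that radius.

Let $n_C(r)$ be the number of stations within distance $r$ of $C$, and put
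$$\phi_C(i)=n_C(r_i)\,r_i^{-\gamma},\qquad Q=4H^2/\varepsilon^2 .$$
An index $i$ is *weak* for $C$ if $\phi_C(i')>Q\phi_C(i)>0$ for some $i'>i$. A link that supplies $C$ at radius $r_i$ is *strong* if $i$ is not weak for $C$.

**Lemma 2.** *Some choice of radii has value $(1-O(\varepsilon))\mathrm{OPT}$ using only its strong links.*

*Proof.* Start with a best choice of radii. Independently, with probability $\varepsilon$, let each station redraw its index uniformly. Fix a client $C$ whose original supply was $a$ on strong links and $b$ on the others. The stations that do not redraw retain a $1-\varepsilon$ fraction of $a$ in expectation.

Suppose $b>0$. Let $i$ maximize $\phi_C$ among the weak indices, so that $b\le H\phi_C(i)$. Let $i'$ maximize $\phi_C$ among all indices above $i$. Then $i'$ is not weak, $\phi_C(i')>Q\phi_C(i)$, and $n_C(r_{i'})\ge Q$.

The number of stations within $r_{i'}$ of $C$ that redraw and obtain $i'$ is binomial, with mean $\mu=\varepsilon n_C(r_{i'})/H\ge4/\varepsilon$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1-\varepsilon$. In that event these stations supply at least
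$$\frac{\varepsilon\,\phi_C(i')}{2H}\ge H\phi_C(i)\ge b$$
on strong links. So the new strong supply, truncated at $a+b$, has mean at least $(1-\varepsilon)(a+b)$. Apply (1) and sum over the clients. ∎

If a strong link supplies $C$ at radius $r$, then
$$n_C(\Delta)\le Q\,(2\Delta/r)^\gamma\,n_C(r)\qquad\text{for all }\Delta\ge r.\tag{2}$$
This follows by applying the definition to the first $r_{i'}\ge\min\{\Delta,R\}$. Inequality (2) replaces the bound on the dimension.

Put $L=\lceil\ln\ln N\rceil^2$ and $q=1/\varepsilon$. Draw $\theta$ uniformly from $\{1,\dots,q\}$ and set $\Delta_j=L^{qj-\theta}$. Let $J=O(\log N)$ be the first index with $\Delta_J\ge R$. The whole space is the root cluster, at level $J$. For $j=J-1,\dots,0$, refine the clusters by a fresh $\Delta_j$-partition whose centers are all the stations. Clusters of level $j$ have diameter at most $\Delta_j$, and those of level 0 are singletons.

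The *modes* of a cluster $X$ of level $j\ge1$ are the radii $r_i\in[L\Delta_{j-1},\Delta_j/L]$, together with the *flood* radius $\Delta_j$. In the *tree problem*, each station is either idle or *attached*, in one mode, to one cluster $X$ containing it. If it lies in the child $Y$ of $X$ and uses mode $r$, it supplies every client in a child $Y'$ of $X$ with
$$a_{Y,r}(Y')=\begin{cases}r^{-\gamma}&\text{if }d(Y,Y')\le r,\\0&\text{otherwise.}\end{cases}$$
Here $d(Y,Y')$ is the smallest distance between the two sets. Put $w_X=\Delta_j^{-\gamma}$ and $\Lambda=L^{q\gamma}$. Then $a_{Y,r}\le\min\{1,\Lambda w_X\}$, and a flooding station supplies $w_X$ to every client of $X$. Let $\mathrm{OPT}_T$ be the optimum of the tree problem.

**Lemma 3.** *A tree solution can be realized in the metric instance at a loss of a factor $1+o(1)$. Moreover, $\mathbb E[\mathrm{OPT}_T]\ge(1-O(\varepsilon))\mathrm{OPT}$.*

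*Proof.* A client supplied in mode $r$ at level $j$ is within $r+2\Delta_{j-1}\le(1+2/L)r$ of the station. Enlarging all radii by this factor proves the first claim.

For the second claim, take the solution of Lemma 2 and a strong link $(B,C)$ with radius $r$. This radius is a mode of some level $j$, with $r\le\Delta_j/L$, unless $\theta+\log_Lr$ is at distance less than 1 from a multiple of $q$. The exception has probability at most $2\varepsilon$. Otherwise, attach $B$ to its cluster of level $j$ in mode $r$.

The link survives if $C$ is in the same cluster. By Lemma 1 and (2), this fails with probability at most
$$\sum_{i\ge j}\frac{4r}{\Delta_i}\ln\!\big(Q(2\Delta_i/r)^\gamma\big)=O\Big(\frac{\ln Q+\ln L}{L}\Big)=o(1).$$
Now apply (1). ∎

### 2.3 A Linear Program

We now solve the tree problem approximately. Put
$$P=\lceil\ln N\rceil^2,\qquad s=L\Lambda^2 .$$
Both $\Lambda$ and $s$ are polynomial in $\ln\ln N$. Hence
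$$s=o(P),\qquad J\Lambda^2=o(P),\qquad(\log N)^{O(s)}=N^{o(1)}.$$

Let $n_X$ be the number of stations in $X$. A *partial solution* for $X$ attaches some of them to $X$ or its descendants and leaves the others *free*. Its *value at $y$* is the demand satisfied in $X$ when each client receives an additional supply $y$. The free stations of $X$ are interchangeable for the proper ancestors of $X$, so only their number matters.

Working bottom-up, we build a list of partial solutions for each cluster. Every list contains the solution that attaches no station, and the list of a leaf contains nothing else. For $0\le k\le n_X$, let $T_X(y,k)$ be the best value at $y$ of a listed solution with at least $k$ free stations. This is non-decreasing in $y$ and non-increasing in $k$. The output is the solution attaining $T_{\rm root}(0,0)$.

**Divisions.** Order the children of $X$, and list the stations child by child. Call a child *marked* if it contains a station whose position is a multiple of $\lceil n_X/P^2\rceil$. There are at most $P^2$ marked children, and a run of unmarked children contains at most $n_X/P^2$ stations.

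A *division* selects at most $s$ marked children as *pivots*. Its *parts* are the individual pivots and the maximal runs of other children. These runs are called *blocks*.

Let $\mathcal K$ consist of 0 and the integers $\lceil(1+1/P)^i\rceil\le n$, $i\ge0$. It has $O(P\log N)$ elements. Rounding a number of stations down into $\mathcal K$ loses at most a $1/P$ fraction.

For each internal cluster $X$ and each multiple $y$ of $\omega$ in $[0,n]$, we perform one direct step and $N$ independent trials.

**The direct step.** Consider attaching no station to $X$ itself. If $n_X\le4Ps$, also consider all the $N^{o(1)}$ ways of attaching fewer than $s$ stations, with their modes. Each choice takes some number $l_Y$ of stations from each child $Y$ and gives it some supply $h(Y)$. For every $k$, maximize
$$\sum_YT_Y\big(y+h(Y),\,k_Y+l_Y\big)\quad\text{subject to}\quad\sum_Yk_Y=k,\quad 0\le k_Y\le n_Y-l_Y,$$
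by the knapsack dynamic program. Add the resulting solutions to the list.

**A trial.** A trial guesses the following uniformly at random:

1. a division;
2. numbers $k_\pi,l_\pi\in\mathcal K$ for each part $\pi$, the numbers of its stations to be left free and to be attached to $X$;
3. $s$ independent pairs, each consisting of a station of $X$ and a mode.

A *plan* for $\pi$ gives each $Y\in\pi$ non-negative integers $k_Y,l_Y$ with $k_Y+l_Y\le n_Y$, whose sums over $\pi$ are $k_\pi$ and $l_\pi$. Put $K=\sum_\pi l_\pi$. The trial is abandoned if $K<s$, if some block has $l_\pi>3K/s$, or if some part has no plan.

Let $z(Y)$ be $K/s$ times the total supply that the sampled pairs would give to the child $Y$. Define
$$t=\varepsilon^2Kw_X,\qquad v_Y(e)=T_Y\big(y+\max\{0,z(Y)-3t\},\,e\big),\qquad U_Y=T_Y(y+\Lambda n_Xw_X,\,0).$$
Since $z(Y)\le\Lambda Kw_X$ and $K\le n_X$, we have $v_Y(e)\le U_Y$. We solve the following linear program, in which $p$ ranges over the plans of the part $\pi$ in question.

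$$\text{maximize}\quad\sum_\pi\sum_p\lambda_p\sum_{Y\in\pi}v_Y(k_Y^p+l_Y^p)-\sum_YU_Yu_Y\quad\text{subject to}$$
$$\sum_p\lambda_p=1\qquad\forall\pi\tag{3}$$
$$\sum_rx_{Y,r}=\sum_p\lambda_p\,l^p_Y\qquad\forall\pi,\ \forall Y\in\pi\tag{4}$$
$$\sum_{Y,r}x_{Y,r}\,a_{Y,r}(Y')\ge z(Y')-t(1+u_{Y'})\qquad\forall Y'\tag{5}$$
$$\lambda,x,u\ge0.\tag{6}$$

The plans of a part are the source–sink paths of an acyclic graph whose nodes record a position in the part and two partial sums. Every coefficient of $\lambda_p$ in the objective and in (4) is additive along the path. Replacing $\lambda$ by unit flows therefore gives an equivalent program of polynomial size.

To round, draw one plan for each part, independently, according to $\lambda$. For each child $Y$, take the listed solution attaining $v_Y(k_Y+l_Y)$ and attach $l_Y$ of its free stations to $X$. Each of them independently draws mode $r$ with probability proportional to $x_{Y,r}$. Add the result to the list. It always has at least $\sum_\pi k_\pi$ free stations.

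The number of solutions added at $X$ does not depend on the sizes of the children's lists. For $N$ above the threshold, the list sizes and the running time are thus bounded by a fixed polynomial.

### 2.4 Analysis

Fix the tree. The analysis rests on two lemmas. The first provides a near-optimal solution whose description at each cluster is short enough to guess.

**Lemma 4.** *There are a tree solution $\sigma$ of value at least $(1-2\varepsilon)\mathrm{OPT}_T$ and integers $0\le e_X\le n_X$, with $e_{\rm root}=0$, such that the following holds at every internal cluster $X$. Let $l_Y$ count the stations of the child $Y$ that are attached to $X$, and let $K=\sum_Yl_Y$.*

*(i) Either $K=0$ or $n_X\le4PK$. At least $\lfloor\varepsilon K\rfloor$ of the $K$ stations flood.*

*(ii) There are integers $k_Y\ge0$ with $k_Y+l_Y\le e_Y$ and $\sum_Yk_Y=e_X$.*

*(iii) In some division, the sums of the $k_Y$ and of the $l_Y$ over each part lie in $\mathcal K$, and each block has $\sum l_Y\le3K/s$.*

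Fix such a $\sigma$. For a child $Y$ of $X$, let $h(Y)$ be the supply that $\sigma$ gives to $Y$ from the stations attached to $X$. Define
$$y_{\rm root}=0,\qquad y_Y=y_X+\omega\big\lfloor(1-8\varepsilon)h(Y)/\omega\big\rfloor .$$
These are multiples of $\omega$ in $[0,n]$. Let $M_X(y)$ be the largest value at $y$ of any partial solution for $X$, listed or not.

**Lemma 5.** *Whatever the lists of the children of $X$ are, with probability at least $1-N^{-3}$,*
$$T_X(y_X,e_X)\ge\sum_YT_Y(y_Y,e_Y)-\delta M_X(y_X),\qquad\text{where }\delta=\frac{(3+\Lambda/\varepsilon^2)(1+\Lambda)}{P}.\tag{7}$$

We deduce the main theorem and then prove the two lemmas.

*Proof (Theorem 3).* With probability $1-o(1)$, inequality (7) holds at all internal clusters. Every client of $X$ has supply at least $y_X$ in $\sigma$. Summing over the clusters of one level therefore gives
$$\sum_XM_X(y_X)\le\sum_XM_X(0)+\sum_X\sum_{C\in X}\min\{\alpha(C),y_X\}\le2\,\mathrm{OPT}_T .$$
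Adding (7) over the whole tree, we obtain
$$\begin{aligned}T_{\rm root}(0,0)&\ge\sum_C\min\{\alpha(C),y_{\{C\}}\}-2\delta J\,\mathrm{OPT}_T\\&\ge(1-8\varepsilon)(1-2\varepsilon)\mathrm{OPT}_T-mJ\omega-2\delta J\,\mathrm{OPT}_T .\end{aligned}$$
Here $mJ\omega\le\varepsilon\le\varepsilon\,\mathrm{OPT}$ and $\delta J=o(1)$. Lemma 3 completes the proof. ∎

*Proof (Lemma 4).* We modify an optimal tree solution in two bottom-up passes.

In the first pass, each internal cluster $X$ picks a uniformly random set $F_X$ of $\lfloor n_X/P\rfloor$ of its stations that have not been picked yet. It attaches them to itself in flood mode. At most $Jn_X/P\le n_X/2$ of its stations were picked earlier. So each station is picked during this pass with probability at most $2J/P$.

In the second pass, set $e_X=n_X$ at the leaves, and process each internal cluster $X$ as follows.

1. If more than half of $F_X$ has become idle, make all stations attached to $X$ idle. Let $K'$ be the number now attached to $X$. If $K'>0$, then $n_X<P(|F_X|+1)\le P(2K'+1)\le3PK'$.

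2. If $K'=0$, choose no pivots. Otherwise scan the children in order. Make a marked child a pivot when the children since the last pivot, itself included, contain at least $K'/s$ stations attached to $X$. There are at most $s$ pivots. A block has fewer than $K'/s$ such stations up to its last marked child, and at most $n_X/P^2\le3K'/P\le K'/s$ after it.

3. In each part, round the number of stations attached to $X$ down into $\mathcal K$ by making a uniformly random subset of them idle. Do the same for the stations attached to proper ancestors of $X$. Let $k_Y$ count the stations of the latter kind left in $Y$, and set $e_X=\sum_Yk_Y$.

4. Switch a uniformly random set of $\lfloor\varepsilon K\rfloor$ of the $K$ stations still attached to $X$ to flood mode.

Later steps do not affect the stations attached to $X$. Since $(1-1/P)K'\le K\le K'$, properties (i) and (iii) hold. Once $Y$ has been processed, at most $e_Y$ of its stations are attached above it, and this number never increases. This gives (ii).

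Condition on the first pass. A station is made idle by some execution of step 3 with probability at most $J/P$. This is the only way that a member of $F_X$ can become idle before $X$ is processed. By Markov's inequality, step 1 therefore clears $X$ with probability at most $2J/P$.

Altogether, each station keeps its original choice with probability at least $1-\varepsilon-5J/P\ge1-2\varepsilon$. By (1), some outcome has the required value. ∎

*Proof (Lemma 5).* Write $y=y_X$ and $w=w_X$, and let $K$ be as in Lemma 4. If $K<s$, then by (i) the direct step considers the stations and modes that $\sigma$ attaches to $X$. By (ii) and monotonicity, (7) then holds with no error term. So assume $K\ge s$, and put $U=\sum_YU_Y$.

*Bounding $U$.* We have $U_Y\le M_Y(y)+\Lambda\sum_{C\in Y}\min\{\alpha(C),n_Xw\}$. The first terms sum to at most $M_X(y)$. The second terms sum to at most $\Lambda M_X(y)$, because all the stations of $X$ could flood. Hence
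$$U\le(1+\Lambda)M_X(y).\tag{8}$$

*The guess.* Call a trial at $y$ *faithful* if it guesses the division and sums in (iii), and each sampled pair is a station attached to $X$ in $\sigma$ together with its mode. By (i), a random pair is of this kind with probability at least $1/(4P(H+1))$. There are $(\log N)^{O(s)}$ choices of division and sums. So a trial is faithful with probability $N^{-o(1)}$. A faithful trial is not abandoned, and it leaves at least $e_X$ stations free.

Condition on faithfulness. The pairs are then independent uniform samples of the $K$ attached stations, so $\mathbb E[z(Y)]=h(Y)$. Call $Y$ *accurate* if $|z(Y)-h(Y)|\le t$. By Hoeffding's inequality [11], $Y$ is inaccurate with probability at most
$$2\exp(-2\varepsilon^4s/\Lambda^2)=2\exp(-2\varepsilon^4L)\le1/P.$$

*The value of the program.* Take the plans given by Lemma 4, and let $x$ count the modes used by $\sigma$. Put $u_Y=0$ if $Y$ is accurate, and $u_Y=\Lambda/\varepsilon^2$ otherwise. This is feasible, since in the second case $tu_Y=\Lambda Kw\ge z(Y)$.

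The flooding stations ensure that $h(Y)\ge\varepsilon Kw/2$. For an accurate child it follows that
$$z(Y)-3t\ge h(Y)-4t\ge(1-8\varepsilon)h(Y),$$
and so $v_Y(k_Y+l_Y)\ge T_Y(y_Y,e_Y)$. For an inaccurate child we use $T_Y(y_Y,e_Y)\le U_Y$. The expected optimum of the program is therefore at least
$$\sum_YT_Y(y_Y,e_Y)-(1+\Lambda/\varepsilon^2)\,U/P.\tag{9}$$

*The rounding.* Fix the sample and an optimal solution of the program. Let $S(Y')$ be the supply that $Y'$ receives, after rounding, from the stations attached to $X$. By (4), its mean is the left side of (5).

A pivot has only one plan. Hence $S(Y')$ is a sum of independent terms: one in $[0,l_\pi\Lambda w]$ for each block $\pi$, and one in $[0,\Lambda w]$ for each station taken from a pivot. The ranges sum to $K\Lambda w$, and each is at most $3K\Lambda w/s$. Hoeffding's inequality gives
$$\Pr\big[S(Y')<\mathbb E[S(Y')]-t\big]\le\exp(-2\varepsilon^4L/3)\le1/P .$$

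If $u_{Y'}\le1$, then outside this event $S(Y')\ge\max\{0,z(Y')-3t\}$, and $Y'$ achieves the value $v_{Y'}$ assigned to it by its plan. Inside the event it falls short by at most $U_{Y'}$. If $u_{Y'}>1$, the penalty in the objective already covers that whole value. So the expected value of the rounded solution is at least the optimum of the program minus $U/P$.

*Amplification.* The value of a trial lies in $[0,U]$. With probability at least $1/P$, a faithful trial therefore has value at least its mean minus $U/P$. By (9) and the rounding bound, this is at least
$$\sum_YT_Y(y_Y,e_Y)-(3+\Lambda/\varepsilon^2)\,U/P.$$
In view of (8), each trial establishes (7) with probability $N^{-o(1)}$. All $N$ trials fail with probability at most $\exp(-N^{1-o(1)})\le N^{-3}$. ∎

## 3 Hardness

We now prove Theorem 1. Let $G$ be a cubic graph with $n$ vertices and independence number $i(G)$. For some constant $c>0$, it is NP-hard, given $G$ and $k\le n$, to distinguish $i(G)\ge k$ from $i(G)\le k-cn$ [14].

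Each reduction has a station for every vertex and uses critical capacities in $\{0,1,2\}$. We may thus assume that each station is *narrow* (width 1) or *wide* (width 2). If all critical capacities are 1 or 2, the instance is metric. Indeed, put $d=\eta^{-1/\gamma}$ on the links and let all other distances be 1. All distances then lie in $[1/2,1]$, so the triangle inequality holds.

*(a)* Each edge is a client of demand 1, with $\eta=1$ to its endpoints. Each station has a private client of demand 2, with $\eta=2$. All other critical capacities are 0.

If $S$ is the set of narrow stations, the value is $2n-|S|$ plus the number of edges meeting $S$. Adding an endpoint of an uncovered edge to $S$ does not lower the value, so an optimal $S$ may be taken to be a vertex cover. Hence $\mathrm{OPT}=5n/2+i(G)$, which gives a constant gap.

*(b)* All budgets are 5. A *hub* client has demand $2n$ and $\eta=2$ to all stations. Each edge is a client of demand 1, with $\eta=2$ to its endpoints. There are $5n/2-k$ further clients of demand 1, making $4n-k$ unit clients in all. All unspecified critical capacities are 1.

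Given an independent set of size $k$, make its stations wide. Each of them sends 2 to the hub and 1 to each of its three edges. Each narrow station sends 1 to the hub and serves four of the remaining $4(n-k)$ unit clients. The value is $5n$.

Conversely, let $S$ be any set of wide stations, spanning $e(S)$ edges. Counting at the clients bounds the flow by $(n+|S|)+(4n-k)$. The wide stations reach only $3|S|-e(S)$ unit clients, so counting at the stations bounds the flow by $5n-e(S)$. Since $e(S)\ge|S|-i(G)$, the average of the two bounds is at most $5n-(k-i(G))/2$. It is thus NP-hard to distinguish value $5n$ from value at most $(5-c/2)n$.

*(c)* We ask whether $G$ has a vertex cover of size $k$. One client has demand $n+k$ and $\eta=2$ to all stations. Another has demand $n-k$ and $\eta=1$ to all stations. Each edge is a client of demand $n-k+2$, with $\eta=2$ to its endpoints and $\eta=1$ to the other stations.

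The first two clients are both satisfied exactly when $k$ stations are wide. An edge is then satisfied exactly when it has a wide endpoint. So all demands can be met if and only if the cover exists. The optimum is an integer of size $O(n^2)$, so a fully polynomial scheme would decide this question. ∎

## 4 Conclusion

Under a common polynomial path loss law, we obtained approximation schemes when the budgets are absent or the dimension is bounded, and APX-hardness when neither holds. The scheme for bounded dimension is only quasi-polynomial, and we do not know whether the problem with budgets has a polynomial-time scheme even in the plane. The function $F$ in Theorem 3 is very large, and it would be useful to reduce it. It also remains open whether that theorem extends to stations with arbitrary individual transmission powers.
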